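# RUMs with Discarded Ties: A Random Ranking of the Losers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choice data often keeps only the interactions that ended with a winner. If users follow a RUM-with-Ties, i.e., a distribution over bucket orders, such data shows the model conditioned on there being no tie. This *projected* model is known to be, in general, far from every random utility model (RUM). We ask what structure it has instead.

We show that every projected model is a RUM over the *sets of losers*: it ranks sets of items at random and, from a slate of size $k$, rejects the lowest-ranked subset of size $k-1$. The models of this form are exactly the closed convex hull of the projected models. Consequently, discarding ties always leaves a RUM on pairs, while on triples it can leave a model asymptotically as far from RUMs as possible. We then determine the size of the projected class at small constant error. For every $2\le k\le n$, learning it on $k$-slates of $n$ items takes $\Theta\big(\binom{n}{k-1}\big)$ samples. Representing it on all slates takes $\Theta(2^n)$ bits, a constant number per slate, whereas its convex hull needs $\Theta(n2^n)$.

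**Keywords:** random utility models, discrete choice, ties, censored data

## 1 Introduction

A user who cannot decide often leaves no record. A shopper torn between two products buys neither, and so is missing from the sales log. Even when ties are recorded, as in human comparisons of language models, an analyst may drop them before fitting a model [16]. In both cases the data shows who wins a slate *given that some item does*.

Chierichetti, Kumar, Re, and Tomkins [3] model undecided users with *RUMs-with-Ties*. Each user has a bucket order, and a slate has a winner only if one of its items is strictly above the rest. They call the conditioning above a *projection*, and show that a projected model can be at distance nearly 1 from every RUM [3, Lemma 3]. Since each slate is conditioned on a different event, one might suspect that projection can produce any behavior at all. In this paper we show that it cannot, and we measure how much structure survives.

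**From winners to losers.** Choosing $i$ from $S$ is the same as rejecting $S\setminus\{i\}$. A *loser-RUM* draws a random ranking of sets, and rejects the lowest-ranked set among those it could reject. We prove that every projected model is a loser-RUM, and that every deterministic loser-RUM is a limit of projected models (Theorem 1). Hence a linear inequality holds for all projected models exactly when it holds for all rankings of the loser sets.

**When is it safe to discard ties?** In a pair, the loser set is a single item, so projected models on pairs are exactly RUMs. For every fixed $k\ge3$, however, their distance from RUMs on $k$-slates can approach $1-1/k$, the largest value possible. The surviving structure depends on ties being transitive: in the threshold model called System 1 in [3], projection can approximate every choice model. (See Section 4.)

**How large is the projected class?** A slate of size $k$ has $k-1$ free probabilities. We show that, up to small constant error, a projected model has only a constant amount of information per loser set. This gives two tight bounds.

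(i) Learning on $k$-slates, under an unknown distribution of slates, takes $\Theta\big(\binom n{k-1}\big)$ samples (Theorem 2). This saves a factor of order $n-k+1$ over arbitrary choice models.

(ii) A description that is accurate in total variation on *every* slate takes $\Theta(2^n)$ bits (Theorem 3). Before projection, $O(n^2\log n)$ bits suffice [3], while arbitrary choice models need $\Theta(n2^n)$.

These upper bounds need more than Theorem 1, since general loser-RUMs also require $\Omega(n2^n)$ bits. They come from a Euclidean embedding in which the loser sets of each slate lie in orthogonal directions from a common point.

Finally, we quantify the role of rare winners. If every slate has a winner with probability at least $\eta$, where $2^{-n/8}\le\eta\le1/2$, then the number of bits is $n^2/\eta$ up to a factor $O(\log n)$ (Theorem 4).

## 2 Related work

**RUMs and ties.** RUMs were characterized by Falmagne [6]; their sketches and their fitting on $k$-slates are studied in [4] and [2]. The work closest to ours is [3], which proves the separation quoted above and extends the sketch of [4] to RUMs-with-Ties. That sketch has additive error, so it does not control the projection when winners are rare. Some parametric models of ties, such as the Davidson–Luce model [7], project to a multinomial logit by design. We know of no earlier description of the projected class or bounds on its complexity.

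**Censored choices.** Unobserved no-purchase events are well studied in revenue management [19, 20], where the usual goal is to recover the missing demand in a model with an outside option. We censor a different event and make no parametric assumption.

**Techniques.** Composing weak orders lexicographically, as in serial dictatorship, is classical [8]. Realizing many conditional distributions with one shared sequence of draws is the idea behind min-wise hashing [1] and correlated sampling [12, 15]. Lemma 2 combines the two, and its special case for pairs is simple enough that it may have been noticed before. Our covering argument uses Gaussian projection [14] followed by discretization, as in metric compression [13], together with random hyperplanes [9] and Haussler's packing bound [11]. The passage from average to worst-case error adapts the halving algorithm [17]; see [18] for related entropy bounds for real-valued classes.

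## 3 Preliminaries

**Discrete choice.** A *slate* is a subset of $[n]$ with at least two items, and a *$k$-slate* has exactly $k$. We write $S-i$ for $S\setminus\{i\}$ and call the sets $S-i$, $i\in S$, the *loser sets* of $S$. A *choice model* $P$ on a family of slates gives a distribution $P_S$ on each slate $S$ of the family. Let $|p-q|_{\rm tv}=\frac12\|p-q\|_1$. For a distribution $\mu$ on the family, let
$$\operatorname{dist}(P,P')=\max_S|P_S-P'_S|_{\rm tv},\qquad \operatorname{dist}_\mu(P,P')=\mathbb E_{S\sim\mu}|P_S-P'_S|_{\rm tv}.$$

**Ties and projection.** For a bucket order $B$ on $[n]$, let $u_B(i)\in[n]$ be the index of the bucket of $i$, with higher being better. For a nonempty set $A$, let $u_B(A)=\max_{i\in A}u_B(i)$. Let $B(S)$ be the maximizer of $u_B$ in $S$ if it is unique, and $\perp$ otherwise.

A *RUM-with-Ties* [3, Definition 3] is a distribution $D$ over bucket orders, with $D_S(i)=\Pr_{B\sim D}[B(S)=i]$. It is a *RUM* if it is supported on permutations. If $\lambda_S=1-D_S(\perp)$ is positive for every slate, the *projection* of $D$ is the choice model
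$$\widehat D_S(i)=D_S(i)/\lambda_S .$$
Let $\mathcal P$ be the set of all projections, and $\mathcal P_k$ the set of their restrictions to $k$-slates. Positivity is a mild requirement: mixing in a permutation with vanishing weight ensures it, and changes the projection arbitrarily little where it was already defined.

**Covers and sketches.** An *$\epsilon$-cover* of a class is a set of choice models such that each member of the class is within distance $\epsilon$ of one of them. An *$\epsilon$-sketch* is a fixed-length string from which a decoder recovers a model within $\operatorname{dist}$ at most $\epsilon$. A maximal subset with pairwise distances above $\epsilon$ is an $\epsilon$-cover. A subset $\Pi$ with pairwise $\operatorname{dist}$ above $2\epsilon$ forces $\epsilon$-sketches to have $\log|\Pi|$ bits. Logarithms are in base 2. Our bounds concern information, and we make no claims about running time.

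We use three known results.

**Fact 1 ([11], applied to halfspaces).** Let $a$ be a random vector in $\mathbb R^v$ and $0<\beta\le1$. Suppose that for all distinct $x,x'\in X\subseteq\mathbb R^v$, exactly one of $\langle a,x\rangle,\langle a,x'\rangle$ is positive with probability more than $\beta$. Then $|X|\le e(v+1)(2e/\beta)^v$.

**Fact 2 ([12, 15]).** For a finite set $S$, there is a random map $\sigma$ from distributions on $S$ to $S$ such that $\sigma(p)\sim p$ and $\Pr[\sigma(p)\ne\sigma(q)]\le2|p-q|_{\rm tv}$ for all $p,q$.

**Fact 3 ([5, Theorem 29.1]).** Suppose that a class of $[0,1]$-valued functions on a finite set has an $L_1$ cover of radius $\epsilon/8$ and size at most $W$ under every distribution. Then, with probability at least $1-8We^{-m\epsilon^2/128}$, the averages of all its functions over $m$ independent samples are within $\epsilon$ of their means.

## 4 The structure of projected models

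### 4.1 Projected models vs loser-RUMs

**Definition 1 (Loser-RUM).** A *loser order* is a total order on the nonempty proper subsets of $[n]$. From a slate $S$, it chooses the item $i$ for which $S-i$ is lowest. A *loser-RUM* is the choice model induced by a distribution over loser orders. Let $\mathcal L$ be the polytope of loser-RUMs.

**Theorem 1.** *Every projected model lies in $\mathcal L$, and every vertex of $\mathcal L$ is a limit of projected models. Hence $\mathcal L$ is the closed convex hull of $\mathcal P$.*

The convex hull has a behavioral meaning. It describes a population in which each user has a personal RUM-with-Ties, and keeps returning to a slate until a winner emerges.

We start by expressing ties in terms of loser sets.

**Lemma 1.** *For $i\in S$, we have $u_B(S-i)<u_B(S)$ if $B(S)=i$, and $u_B(S-i)=u_B(S)$ otherwise.*

*Proof.* Removing $i$ lowers the maximum exactly when $i$ is the only maximizer. ∎

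Thus a user who ties on $S$ is indifferent among *all* the loser sets of $S$, even if she has strict preferences among some of its items.

**Lemma 2.** $\mathcal P\subseteq\mathcal L$.

*Proof.* Draw $B_1,B_2,\ldots$ independently from $D$. Order the sets $A$ lexicographically by $(u_{B_1}(A),u_{B_2}(A),\ldots)$, and use a fixed order among sets with identical sequences. This gives a random loser order.

Fix a slate $S$, and let $\tau$ be the first index with $B_\tau(S)\ne\perp$. It is almost surely finite, and $i=B_\tau(S)$ has distribution $\widehat D_S$. By Lemma 1, all loser sets of $S$ agree in the coordinates before $\tau$, and $S-i$ is strictly lowest in coordinate $\tau$. So the loser order chooses $i$. ∎

For the converse, give each nonempty proper subset $A$ a weight $w(A)>0$, and define
$$P^w_S(i)=\frac{w(S-i)}{\sum_{j\in S}w(S-j)} .$$

**Lemma 3.** *Every $P^w$ is a limit of projected models.*

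*Proof.* Let $B_A$ have two buckets, with $A$ the lower one. Then $B_A(S)=i$ if and only if $S\setminus A=\{i\}$. Let $D$ give $B_A$ probability proportional to $t^{|A|}w(A)$. As $t\to0^+$,
$$D_S(i)\ \propto\sum_{A\supseteq S-i,\ i\notin A}t^{|A|}w(A)=t^{|S|-1}\big(w(S-i)+O(t)\big),$$
so $\widehat D\to P^w$. ∎

*Proof of Theorem 1.* Given a loser order, let $w(A)=t^{r}$ when $A$ is its $r$th lowest set. As $t\to0^+$, the model $P^w$ tends to the choices of that order. Every vertex of $\mathcal L$ arises in this way, so Lemmas 2 and 3 give the theorem. ∎

For example, let $a,b,c$ be distinct items outside a set $Z$. Every projected model satisfies
$$P_{Z\cup\{a,b\}}(a)+P_{Z\cup\{b,c\}}(b)+P_{Z\cup\{c,a\}}(c)\le2,$$
since these three choices together would order $Z\cup\{a\}$, $Z\cup\{b\}$, $Z\cup\{c\}$ cyclically. For deterministic behavior, cycles are the only obstruction.

**Corollary 1.** *A rule that chooses $c(S)$ from each slate $S$ is a limit of projected models if and only if the digraph with arcs $S-c(S)\to S-j$, for all $S$ and all $j\in S-c(S)$, is acyclic.*

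*Proof.* A deterministic member of $\mathcal L$ agrees with every loser order in its support. A loser order induces $c$ exactly when it is a topological order of the digraph. Now apply Theorem 1. ∎

### 4.2 Projected models vs RUMs

We can now determine the separation of [3, Lemma 3] for each fixed slate size.

**Corollary 2.** *(i) $\mathcal P_2$ is exactly the set of RUMs restricted to pairs.*

*(ii) For $3\le k\le n-3$, some $P\in\mathcal P_k$ has the following property. For every RUM $R$, there are a $k$-slate $S$ and an item $i$ with*
$$P_S(i)-R_S(i)\ge1-\frac1k-O\Big(\sqrt{\tfrac{\log n}{n}}\Big).$$

The constant $1-1/k$ is optimal, since the uniform RUM is within that distance of every model on $k$-slates.

*Proof.* (i) On pairs, a loser order chooses the item whose singleton is higher. Conversely, a RUM is its own projection.

(ii) As in [10], group the $k$-slates by the sum of their items modulo $n$. Some group has $m\ge\binom nk/n=\Omega(n^2)$ slates, and no two slates in a group share a loser set. So any choice of winners $c(S)$ on this group is induced by a loser order: put the sets $S-c(S)$ lowest.

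Choose these winners independently and uniformly, and let $\gamma=\sqrt{n\ln n/m}$. By Hoeffding's inequality, a fixed permutation agrees with more than a $1/k+\gamma$ fraction of them with probability at most $n^{-2n}<1/n!$. Fix winners for which no permutation does. By averaging, every RUM has $R_S(c(S))\le1/k+\gamma$ on some slate of the group. By Theorem 1, some projected model has $P_S(c(S))\ge1-\gamma$ on all of them. ∎

### 4.3 Intransitive ties

In System 1 [3, Definition 1], a user has random utilities $U_1,\ldots,U_n$, and $i$ wins $S$ if $U_i>U_j+\delta$ for all $j\in S-i$. Here projection leaves no structure.

**Proposition 1.** *For $\delta>0$, every choice model $P$ is a limit of System 1 models conditioned on having a winner.*

*Proof.* For nonempty $A$ and $i\notin A$, give utility $2\delta$ to $i$, utility $0$ to the items of $A$, and utility $\delta$ to the rest. Only $i$ can win a slate, and it wins $S\ni i$ exactly when $S-i\subseteq A$. Give this utility vector probability proportional to $t^{|A|}P_{A\cup\{i\}}(i)$. The probability that $i$ wins $S$ is then proportional to $t^{|S|-1}(P_S(i)+O(t))$. Let $t\to0^+$. ∎

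## 5 Learning projected models

Fix $2\le k\le n$ and let $N=\binom n{k-1}$. A learner receives independent examples $(S,i)$, with $S$ drawn from an unknown distribution $\mu$ on $k$-slates and $i\sim P_S$ for an unknown $P\in\mathcal P_k$. With probability at least $2/3$, it must output a model within $\operatorname{dist}_\mu$ at most $\epsilon$ of $P$. Since $\mu$ is arbitrary, it can absorb the bias that discarding ties introduces into the observed slates.

**Theorem 2.** *For $0<\epsilon\le1/200$, learning $\mathcal P_k$ is possible with $O(N\epsilon^{-4}\log\frac1\epsilon)$ examples and, for large $n$, requires $\Omega(N)$ examples. The constants are absolute.*

### 5.1 Covering in average distance

The next lemma is the main step. Its bound has no factor depending on $k$, other than $N$, and no dependence on how small the probabilities $\lambda_S$ are.

**Lemma 4.** *For every $\mu$ and $0<\epsilon\le1/2$, the class $\mathcal P_k$ has an $\epsilon$-cover under $\operatorname{dist}_\mu$ consisting of $2^{O(N\epsilon^{-2}\log(1/\epsilon))}$ of its members.*

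*Proof.* Let $d=\lceil128/\epsilon^2\rceil$, and suppose first that $k\ge3$.

*Step 1: embedding the loser sets.* Let $P$ be the projection of $D$. Take independent standard Gaussians $g_{B,r}$, one for each bucket order $B$ and each $r\in[n]$, and put
$$G(A)=\sum_B\sqrt{D(B)/2}\;g_{B,u_B(A)}.$$
Fix a $k$-slate $S$, and let $\xi_i=G(S-i)-G(S)$. By Lemma 1, only the orders with $B(S)=i$ contribute to $\xi_i$, and each contributes variance $D(B)$. So the $\xi_i$, $i\in S$, are independent centered Gaussians with variances $D_S(i)$.

To eliminate $G(S)$, define
$$z_i=G(S-i)-\frac1k\sum_{j\in S}G(S-j)=\xi_i-\frac1k\sum_{j\in S}\xi_j .$$
Then $\operatorname{Var}z_i=(1-2/k)D_S(i)+\lambda_S/k^2$, and these variances sum to $V_S=(1-1/k)\lambda_S$. The normalized variances form a choice model
$$Q^P_S(i)=\frac{\operatorname{Var}z_i}{V_S}=\frac{(k-2)P_S(i)+1/k}{k-1}.$$
Since $k\ge3$,
$$\operatorname{dist}_\mu(P,P')\le2\operatorname{dist}_\mu(Q^P,Q^{P'}).\tag{1}$$

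*Step 2: reducing to $d$ dimensions.* View $x\in\mathbb R^{Nd}$ as assigning a point $x(A)\in\mathbb R^d$ to each set of size $k-1$. Let $L_Sx\in\mathbb R^{kd}$ consist of the $k$ blocks $x(S-i)-\frac1k\sum_{j\in S}x(S-j)$. Let $X$ be the set of $x$ with $L_Sx\ne0$ for all $k$-slates $S$. For $x\in X$, put $y_S(x)=L_Sx/\|L_Sx\|_2$, and let $F^x_S(i)$ be the squared norm of block $i$ of $y_S(x)$. Then $F^x$ is a choice model. Neither $X$ nor the map $x\mapsto F^x$ depends on $D$.

Let $x$ consist of $d$ independent copies of $G$, so that $x\in X$ almost surely. Fix $S$, and let $q_i$ be the average of the $d$ copies of $z_i^2/V_S$. It has mean $Q^P_S(i)$ and standard deviation $\sqrt{2/d}\,Q^P_S(i)$. Hence
$$\mathbb E\|q-Q^P_S\|_1\le\sqrt{2/d}\le\epsilon/8 .$$
Also $F^x_S=q/\|q\|_1$, so $\|F^x_S-q\|_1=\big|1-\|q\|_1\big|\le\|q-Q^P_S\|_1$. It follows that $|F^x_S-Q^P_S|_{\rm tv}\le\|q-Q^P_S\|_1$. Averaging over $S\sim\mu$, we find $x\in X$ with
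$$\operatorname{dist}_\mu(F^x,Q^P)\le\epsilon/8.\tag{2}$$

*Step 3: discretizing.* The norms $\|L_Sx\|_2$ may be on very different scales, so we discretize directions instead of coordinates. Let $a=L_S^{\top}g$, where $S\sim\mu$ and $g$ is an independent standard Gaussian vector in $\mathbb R^{kd}$. Given $S$, the probability that $\langle a,x\rangle$ and $\langle a,x'\rangle$ have different signs is $\theta_S/\pi$, where $\theta_S$ is the angle between $y=y_S(x)$ and $y'=y_S(x')$ [9]. By Cauchy–Schwarz,
$$|F^x_S-F^{x'}_S|_{\rm tv}\le\frac12\sum_r|y_r^2-y_r'^2|\le\frac12\|y-y'\|_2\,\|y+y'\|_2\le\theta_S .$$

Take a maximal $X_0\subseteq X$ satisfying the hypothesis of Fact 1 with $\beta=\epsilon/(8\pi)$. Then $\log|X_0|=O(Nd\log\frac1\epsilon)$. By maximality, every $x\in X$ has some $x'\in X_0$ with $\operatorname{dist}_\mu(F^x,F^{x'})\le\pi\beta=\epsilon/8$.

Using (2), assign to each $P$ a point $x'\in X_0$ with $\operatorname{dist}_\mu(Q^P,F^{x'})\le\epsilon/4$. By (1), two models assigned to the same point are within $\epsilon$ of each other. One representative for each point that is used gives the cover.

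*The case $k=2$.* Here $N=n$, and $P$ is a RUM by Corollary 2. The average of $d$ permutations sampled from it has expected $\operatorname{dist}_\mu$ at most $1/(2\sqrt d)\le\epsilon/4$ from $P$, so some such average is that close. Represent a permutation by its rank vector $x$, so that $i$ wins $\{i,j\}$ when $\langle e_i-e_j,x\rangle>0$. By Fact 1, a set of $2^{O(n\log(1/\epsilon))}$ permutations covers all permutations within $\epsilon/4$. Thus $P$ is within $\epsilon/2$ of one of $2^{O(dn\log(1/\epsilon))}$ averages. Take representatives as before. ∎

### 5.2 Algorithm

We use the minimum-distance method of Yatracos [21].

*Proof of the upper bound in Theorem 2.* Let $2^K$ be the bound of Lemma 4 for radius $\epsilon/16$. The functions $S\mapsto|P'_S-P''_S|_{\rm tv}$, for $P',P''\in\mathcal P_k$, satisfy the hypothesis of Fact 3 with $W=2^{2K}$. So, with probability at least $5/6$, the empirical distribution $\nu$ of $O(K/\epsilon^2)$ slates satisfies $|\operatorname{dist}_\nu-\operatorname{dist}_\mu|\le\epsilon$ on all pairs from $\mathcal P_k$. Take an $\epsilon$-cover $\mathcal N\subseteq\mathcal P_k$ under $\operatorname{dist}_\nu$ of size at most $2^K$. It contains a model $P^*$ with $\operatorname{dist}_\mu(P^*,P)\le2\epsilon$.

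Each ordered pair $(P',P'')$ from $\mathcal N$ defines a *test* $E$, given by $E_S=\{i:P'_S(i)>P''_S(i)\}$. For a test $E$ and a candidate $C\in\mathcal N$, let
$$\Delta(C,E)=\mathbb E_{S\sim\mu}\big[C_S(E_S)-P_S(E_S)\big].$$
This is the mean of $C_S(E_S)-\mathbf 1[i\in E_S]$ over examples. By Hoeffding's inequality, $O(K/\epsilon^2)$ fresh examples estimate all of these at most $2^{3K}$ numbers within $\epsilon$, with probability at least $5/6$. Output the candidate $C$ whose largest absolute estimate is smallest.

Since $|\Delta(P^*,E)|\le2\epsilon$ for all tests, we have $|\Delta(C,E)|\le4\epsilon$ for all tests. For the test defined by $(C,P^*)$,
$$\operatorname{dist}_\mu(C,P^*)=\Delta(C,E)-\Delta(P^*,E)\le6\epsilon .$$
So $\operatorname{dist}_\mu(C,P)\le8\epsilon$, and we rescale $\epsilon$. ∎

### 5.3 Lower bound

*Proof of the lower bound in Theorem 2.* Let $\mu$ be uniform. Let $w,w'$ give independent uniform weights from $\{1,2\}$ to the sets of size $k-1$, and let $Y=\operatorname{dist}_\mu(P^w,P^{w'})$.

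Take $\lfloor k/2\rfloor$ disjoint pairs of items in a slate $S$. For each such pair $\{i,j\}$, with probability $1/8$, one of $w,w'$ gives $(S-i,S-j)$ the weights $(1,2)$ and the other gives $(2,1)$. The total weights are at most $2k$, so the pair then contributes at least $1/(2k)$ to the total variation distance. Thus $\mathbb EY\ge\lfloor k/2\rfloor/(16k)\ge1/48$.

Changing one weight affects $n-k+1$ slates, each by at most $1/k$. So it changes $Y$ by at most $(n-k+1)/\big(k\binom nk\big)=1/N$. McDiarmid's inequality gives $\Pr[Y\le1/96]\le e^{-N/96^2}$. Since $N\ge n$ is large, independent sampling yields $2^{\Omega(N)}$ models $P^w$ at pairwise distances above $1/96$. All their probabilities are at most $2/k$. By Lemma 3, there is a set $\Pi\subseteq\mathcal P_k$ of the same size, with pairwise distances above $1/100$ and probabilities at most $3/k$.

The events "the output is within $\epsilon$ of $P$", for $P\in\Pi$, are disjoint. With $m$ examples, any event is at most $3^m$ times as likely under $P$ as under uniformly random winners. Summing over $\Pi$ gives $\frac23|\Pi|\le3^m$, so $m=\Omega(N)$. ∎

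The same proof, with a separate weight for each pair $(S,i)$, shows that arbitrary choice models require $\Omega\big(k\binom nk\big)=\Omega((n-k+1)N)$ examples.

## 6 Succinctly representing projected models

We now require accuracy on every slate. For constant $\epsilon$, an arbitrary choice model can be stored in $O(n2^n)$ bits, by rounding each distribution to multiples of $1/\lceil n/\epsilon\rceil$. For projected models, a constant number of bits per slate is enough.

**Theorem 3.** *For $0<\epsilon<1/2$, the class $\mathcal P$ has $\epsilon$-sketches of $O(2^n\epsilon^{-2}\log^3\frac1\epsilon)$ bits, and at least $2^{n-2}$ bits are necessary.*

### 6.1 From average to worst-case error

A union bound over all slates in Step 2 of Lemma 4 would need $d=\Omega(n)$, losing the factor we want to save. Instead we show that, for any class of choice models, worst-case accuracy costs only an additive constant per slate.

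Let $H$ be the binary entropy function. For $0<\epsilon\le1/2$, define $\alpha\in(0,1/12)$ by $H(6\alpha)=\epsilon/20$, so that $\alpha=\Theta(\epsilon/\log\frac1\epsilon)$.

**Lemma 5.** *Let $\mathcal C$ be a class of choice models on $M$ slates. Suppose that for every $\mu$ it has an $\alpha$-cover under $\operatorname{dist}_\mu$ of size at most $2^K$. If $\Pi\subseteq\mathcal C$ has pairwise $\operatorname{dist}$ above $2\epsilon$, then*
$$\log|\Pi|\le2K+O\big(M\log^2\tfrac1\epsilon\big).$$

*Proof.* The set $\Pi$ is finite by compactness. Let $\ell=\log|\Pi|$. We may assume $\ell\ge9$, and then $T=\lceil4(\ell+2)/\epsilon\rceil\le5\ell/\epsilon$.

Compose the map of Fact 2 with an independent uniformly random function $S\to\{0,1\}$. Any coupling of $p$ and $q$ disagrees with probability at least $|p-q|_{\rm tv}$, so the resulting random *hash* $h$ satisfies
$$\tfrac12|p-q|_{\rm tv}\le\Pr[h(p)\ne h(q)]\le|p-q|_{\rm tv}.\tag{3}$$
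Take independent hashes $h_{S,1},h_{S,2},\ldots$ for every slate $S$. For $P\in\Pi$, run the following procedure.

1. Set $V\leftarrow\Pi$.
2. Find the first slate $S$ such that at least half of the models $P'\in V$ have $|P'_S-P_S|_{\rm tv}>\epsilon$. If there is none, stop.
3. Take the next unused hash $h$ of $S$, and remove from $V$ every $P'$ with $h(P'_S)\ne h(P_S)$. Return to step 2.

If the procedure stops, the *record* of $P$ consists of the vector $\mathbf m=(m_S)$, where $m_S$ is the number of hashes used on $S$, and the bits $h_{S,j}(P_S)$ for $j\le m_S$.

*Records are distinct.* Once the hashes are fixed, a record determines the final set $V$. Suppose that $P$ and $P''$ have the same record. On each slate, more than half of $V$ is within $\epsilon$ of $P$, and more than half is within $\epsilon$ of $P''$. So $\operatorname{dist}(P,P'')\le2\epsilon$, and $P=P''$.

*Records are usually short.* Fix $P$. By (3), given the past, each execution of step 3 removes in expectation at least an $\epsilon/4$ fraction of $V$. The model $P$ is never removed. So the probability of at least $T$ executions is at most $2^\ell(1-\epsilon/4)^T\le1/4$.

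*There are few typical records.* The number of vectors $\mathbf m$ with sum at most $T$ is
$$J=\binom{T+M}{M}\le\big(e(1+T/M)\big)^M .$$
If $6\alpha T<\log J+2$, then $T/M=O(\alpha^{-1}\log\frac1\alpha)$. In that case $\ell\le\epsilon T/4=O(M\log^2\frac1\epsilon)$, and we are done. So assume $6\alpha T\ge\log J+2$.

For each such $\mathbf m\ne0$, fix an $\alpha$-cover of size at most $2^K$ for the distribution proportional to $\mathbf m$. Let $C^{P,\mathbf m}$ be a member of it within $\alpha$ of $P$. These choices are made before the hashes are drawn.

For fixed $P$ and $\mathbf m$, count the pairs $(S,j)$ with $j\le m_S$ and $h_{S,j}(P_S)\ne h_{S,j}(C^{P,\mathbf m}_S)$; for $\mathbf m=0$ the count is zero. By (3), this count is a sum of independent indicators with total mean at most $\alpha T$. By the Chernoff bound, it reaches $6\alpha T$ with probability at most $2^{-6\alpha T}\le1/(4J)$. Hence, with probability at least $3/4$, it is below $6\alpha T$ for all $J$ vectors at once.

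We can therefore fix the hashes so that at least half of the models $P\in\Pi$ stop within $T$ executions, with a record whose bits differ from those of $C^{P,\mathbf m}$ in fewer than $6\alpha T$ places. Such a record is specified by $\mathbf m$, a member of the cover, and the set of differing places. Since records are distinct,
$$2^{\ell-1}\le J\cdot2^K\cdot2^{H(6\alpha)T}.$$
Finally, $\log J+2\le6\alpha T\le H(6\alpha)T\le\ell/4$. Thus $\ell-1\le K+\ell/2-2$, and $\ell\le2K$. ∎

*Proof of the upper bound in Theorem 3.* Given a distribution on all slates, apply Lemma 4 to its conditional distribution on each slate size, and take the product of the covers. This gives the hypothesis of Lemma 5 for $\mathcal P$, with $M<2^n$ and
$$K=\sum_{k=2}^nO\Big(\binom n{k-1}\alpha^{-2}\log\tfrac1\alpha\Big)=O\big(2^n\epsilon^{-2}\log^3\tfrac1\epsilon\big).$$
A maximal subset of $\mathcal P$ with pairwise $\operatorname{dist}$ above $2\epsilon$ is a $2\epsilon$-cover, and Lemma 5 bounds its size. Store the index of a nearest member, and rescale $\epsilon$. ∎

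### 6.2 Lower bounds

**Lemma 6.** *Fix two items $a,b$. Let $s$ assign one of them to each of the $2^{n-2}$ slates containing both. There is a loser order that chooses according to $s$ on these slates, and whose choices on all other slates do not depend on $s$.*

*Proof.* Order the sets $A$ first by $|A\cap\{a,b\}|$, with smaller values lower. Use a fixed order among the sets containing neither item. The sets containing exactly one form disjoint couples $Z\cup\{a\},Z\cup\{b\}$. Each couple consists of the two lowest loser sets of the slate $Z\cup\{a,b\}$, and we order it to produce the choice required by $s$. A slate containing exactly one of $a,b$ chooses that item. A slate containing neither follows the fixed order. ∎

*Proof of the lower bound in Theorem 3.* Lemma 6 gives $2^{2^{n-2}}$ deterministic models at pairwise distance 1. By Theorem 1, they can be approximated by projected models at pairwise distances above $2\epsilon$. ∎

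Mixing these orders shows that the upper bound fails for the convex hull.

**Proposition 2.** *For $\epsilon\le1/32$, $\epsilon$-sketches of $\mathcal L$ require $\Omega(n2^n)$ bits. In particular, the closure of $\mathcal P$ is not convex for large $n$.*

*Proof.* Apply Lemma 6 to each of $m=\lfloor n/2\rfloor$ disjoint pairs of items, and mix the $m$ orders uniformly. The mixture is specified by $m2^{n-2}$ binary choices. By the Gilbert–Varshamov bound, there are $2^{\Omega(n2^n)}$ specifications, any two of which differ in at least a quarter of the choices. Each differing choice contributes $1/m$ to the total variation distance on its slate, and these contributions add because the pairs are disjoint. So the distances between two such mixtures sum to at least $2^{n-4}$ over fewer than $2^n$ slates, and their $\operatorname{dist}$ exceeds $1/16$. The last claim follows from Theorems 1 and 3. ∎

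### 6.3 How rare must winners be?

Let $\mathcal P(\eta)$ consist of the projections of RUMs-with-Ties that have $\lambda_S\ge\eta$ on every slate. We use the lower bound of [4]: $\frac18$-sketches of RUMs on $n$ items require $\Omega(n^2)$ bits.

**Theorem 4.** *Fix $0<\epsilon\le1/32$. For $2^{-n/8}\le\eta\le1/2$, the class $\mathcal P(\eta)$ has $\epsilon$-sketches of $O(n^2\log n/\eta)$ bits, and $\Omega(n^2/\eta)$ bits are necessary.*

*Proof.* For the upper bound we sample, as in [3, 4]. Draw $t=\lceil Cn/(\epsilon^2\eta)\rceil$ bucket orders, for a large constant $C$. On a fixed slate $S$, at least $\eta t/2$ of them have a winner, except with probability $e^{-\eta t/8}$. Given which ones do, their winners are independent samples from $\widehat D_S$. So the frequency of any fixed subset of $S$ among the winners is accurate within $\epsilon$, except with probability $2e^{-\epsilon^2\eta t}$. A union bound over slates and their subsets shows that some sample has a projection within $\epsilon$ of $\widehat D$. Each bucket order takes $O(n\log n)$ bits.

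For the lower bound, let $r=\lfloor\log(1/\eta)\rfloor-1\ge0$. Reserve $4r\le n/2$ items, indexed by $[r]\times\{0,1\}\times\{1,2\}$, and let $I$ be the set of the other items. For $z\in\{0,1\}^r$, let
$$Z_z=\{(b,z_b,c):b\in[r],\ c\in\{1,2\}\},$$
and choose any RUM $R^z$ on $I$. A user of *type* $z$ puts $Z_z$ in the bottom bucket, ranks $I$ above it according to $R^z$, and puts the remaining reserved items in the top bucket.

Let $D$ give probability $2^{-r-1}$ to each type and to one fixed permutation, and give the remaining probability to the order with a single bucket. The fixed permutation ensures $\lambda_S\ge2^{-r-1}\ge\eta$.

Consider a slate $Z_z\cup S'$, where $S'\subseteq I$ is a slate. Every type other than $z$ has at least two items of $Z_z$ in its top bucket, and so ties. The projection on this slate is therefore the equal mixture of $R^z_{S'}$ and a fixed point mass.

By [4], there are $2^{\Omega(n^2)}$ RUMs on $I$ at pairwise distances above $1/8$. Choosing each of the $2^r>1/(4\eta)$ models $R^z$ freely from this set gives $2^{\Omega(n^2/\eta)}$ members of $\mathcal P(\eta)$ at pairwise distances above $1/16\ge2\epsilon$. ∎
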